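# A Constant-Gap Converse for MIMO Interference Networks with Convex Decision Regions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Network dualities, including the minimax duality of Dotzler, Riemensberger, and Utschick, concern the log-determinant rates of Gaussian codebooks with interference treated as noise. We show that these rates, with time sharing and symbol extensions allowed, also bound every other codebook up to a constant, provided that the links are encoded separately and the decision regions are convex. This covers nearest-neighbor decoding after any linear receive filter. The gap is below 6 bits per real receive dimension, for every number of links and transmit antennas, all channel matrices, and all powers. The same bound holds for arbitrary nonlinear joint precoding if the decision regions of each receiver are translates of one convex set by points of bounded power. For separate encoding with unrestricted decoders, any further gain is at most the relative entropy from the interference plus noise to the nearest log-concave distribution. As a consequence, minimax uplink-downlink duality holds within a constant for all separately encoded codes with convex decision regions. The proof uses stochastic localization to turn a given code into a Gaussian strategy.

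**Keywords:** MIMO; interference network; duality; nearest-neighbor decoding; stochastic localization

## 1. Introduction

Transmit design for MIMO interference networks is usually based on the rates

$$\tfrac12\log\det\big(I+S_k^{-1}H_{kk}Q_kH_{kk}^{\mathsf T}\big),\qquad S_k=R_k+\sum_{j\ne k}H_{kj}Q_jH_{kj}^{\mathsf T},\tag{1}$$

with transmit covariances $Q_k$ and noise covariances $R_k$. Yu [1] connected uplink and downlink through a minimax problem, and Liu et al. [2] proved a rate duality for general networks. Dotzler, Riemensberger, and Utschick [3] formulated a minimax duality under linear conic constraints. Among its applications are comparisons between classes of Gaussian signals, such as proper and improper ones.

These results leave open what (1) says about other codes. With unrestricted receivers, (1) can be far from capacity, and converses require conditions on the channel, as in [4]. Even a single-user decoder gains substantially from discrete inputs if it exploits the distribution of the interference [5]. The appeal of (1), however, is that it needs only a linear filter and a nearest-neighbor decoder. So can better codebooks or better precoders do substantially better with such receivers?

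Earlier work mostly fixes the codebooks. Nearest-neighbor decoding of Gaussian codebooks is analyzed in [6,7], and the best decoders for given random ensembles are found in [8,9]. Fixing the decoder and allowing all codebooks is a mismatched decoding problem, for which converses are difficult already on a single link [10]. For the downlink with QAM symbols, symbol-level precoding is compared with zero-forcing in [11]. We are not aware of an earlier constant-gap converse for nearest-neighbor receivers that covers all codebooks and all MIMO interference networks.

We prove the following.

- With separate encoding and convex decision regions, no code beats the Gaussian region by more than 5.81 bits per real receive dimension (Theorem 1). The Gaussian region includes time sharing and symbol extensions. The bound holds for all links simultaneously and does not grow with the network.
- The same is true for nonlinear joint precoding when each receiver uses translates of one convex set by points of bounded power, as in lattice decoding without a modulo operation.
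- With separate encoding and arbitrary decoders, the bound acquires one further term, which measures how far the interference plus noise is from being log-concave (Theorem 2).
- Minimax duality extends, within a constant, to all separately encoded codes with convex decision regions (Corollary 1).

The main tools come from other fields: the log-concave projection [12], Eldan's stochastic localization [13] in the information-theoretic form of [14], and Kuperberg's bound on the volume product [15]. The idea that log-concave distributions behave like Gaussian ones up to a constant entropy per dimension appears in [16]. Our contribution is a construction that replaces all codebooks at once, without adding up losses over the interferers.

Section 2 gives the model, Section 3 the theorems, and Section 4 their applications. The theorems are proved in Section 5.

Logarithms are natural, $h$ is differential entropy, and $\preceq$ is the positive semidefinite order. A set of positive semidefinite matrices, or of tuples of them, is *down-closed* if it contains every $Q'$ with $0\preceq Q'\preceq Q$ whenever it contains $Q$. For tuples, $\langle A,B\rangle=\sum_k\operatorname{tr}(A_kB_k)$. We write $v\le_{\rm cx}\xi$ if $\mathbb Ef(v)\le\mathbb Ef(\xi)$ for all convex $f$.

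## 2. System Model

The network has $K$ links and $N$ transmit antennas in total. Receiver $k$ has $M_k$ antennas and observes

$$y_k=H_kx+z_k,\qquad z_k\sim\mathcal N(0,R_k),\quad R_k\succ0,\tag{2}$$

with noise that is independent over time. All quantities are real. A complex network is covered by its real representation.

The messages $m_k$ are independent and uniform on finite sets $\mathcal M_k$. Message $m_k$ is known at a set $\mathcal A_k$ of transmit antennas, and each antenna sends an arbitrary function of the messages it knows.

We speak of *separate encoding* if the $\mathcal A_k$ partition the antennas. Then $y_k=\sum_jH_{kj}x_j(m_j)+z_k$, and link $j$ has $N_j$ transmit antennas. This is the model of [3]. Otherwise we speak of *joint encoding*, which includes broadcast channels and cooperating base stations.

For block length $n$ we stack the signals and also write $H_k,R_k$ for $I_n\otimes H_k,\ I_n\otimes R_k$. The rate of link $k$ is $\frac1n\log|\mathcal M_k|$. For an $nN\times nN$ matrix $Q$, let $\overline Q$ be the average of its $n$ diagonal blocks. Every code must satisfy

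$$\overline{\mathbb E[xx^{\mathsf T}]}\in\mathcal Q,\tag{3}$$

where $\mathcal Q$ is bounded and down-closed. Sum-power, per-antenna, shaping, and bounded linear conic constraints all have this form.

### 2.1. Gaussian Strategies

A *Gaussian strategy* consists of a block length $n$ and a random tuple $(Q_1,\dots,Q_K)$ of positive semidefinite $nN\times nN$ matrices, with $Q_j$ supported on the antennas $\mathcal A_j$. The randomness represents time sharing. The strategy is *feasible* if $\overline{\mathbb E\sum_jQ_j}\in\mathcal Q$. Its rates are

$$g_k=\frac1{2n}\mathbb E\log\det\big(I+S_k^{-1}H_kQ_kH_k^{\mathsf T}\big),\qquad S_k=R_k+\sum_{j\ne k}H_kQ_jH_k^{\mathsf T}.\tag{4}$$

The *Gaussian region* $\mathcal G$ is the closure of the set of all $r$ with $0\le r\le g$ for some feasible strategy. For complex networks it includes improper signaling.

### 2.2. Convex Decision Regions

A decoder for link $k$ is a family of pairwise disjoint decision regions $\mathcal D_k(m)$, $m\in\mathcal M_k$. It is *convex* if all these regions are convex.

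Given *nominal points* $s_k(m)$, write $s_k=s_k(m_k)$ and define the *effective noise*

$$\xi_k=y_k-s_k.\tag{5}$$

Let $\tilde\xi_k$ be a copy of $\xi_k$ that is independent of the messages.

**Definition 1.** A sequence of codes with $n\to\infty$ and convex decoders is *admissible* if, for every $k$, there are nominal points with $\mathbb E\|s_k\|^2=O(n)$ such that

$$\Pr[y_k\notin\mathcal D_k(m_k)]\to0\qquad\text{and}\qquad\Pr[s_k+\tilde\xi_k\notin\mathcal D_k(m_k)]\to0.\tag{6}$$

The closure of the set of rate tuples achieved by admissible sequences is denoted by $\mathcal C$.

The second condition says that the receiver still works if the effective noise is independent of its message. In the two cases of main interest it is automatic.

**Lemma 1.** *A sequence of codes with vanishing error probabilities is admissible in each of the following cases.*

*(a) The encoding is separate and the decoders are convex.*

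*(b) The encoding is arbitrary, and $\mathcal D_k(m)=s_k(m)+\mathcal V_k$ with $\mathcal V_k$ convex and $\mathbb E\|s_k\|^2=O(n)$.*

**Proof.** In case (a), take $s_k=H_{kk}x_k(m_k)$, so that $\xi_k$ is independent of $m_k$. In case (b), both probabilities in (6) equal $\Pr[\xi_k\notin\mathcal V_k]$. ∎

For separate encoding, $\mathcal C$ is therefore exactly the capacity region under convex decoders.

#### 2.2.1. Examples

*Nearest-neighbor decoding.* Suppose the decoder minimizes $\|Fy_k-c(m)\|$ for an arbitrary matrix $F$ and arbitrary points $c(m)$, with ties resolved in a fixed order. Its regions are intersections of half-spaces, so it is convex.

*Lattice decoding.* Suppose the decoder quantizes $Fy_k$ to a lattice, where $F$ has full row rank and each message has one lattice point. Its regions are translates of one convex set, as in case (b).

A modulo receiver assigns many separated cells to one message and is not convex.

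## 3. A Converse for Treating Interference as Noise

Let

$$\gamma=\log\big(24\sqrt{2e}\big)<4.03\text{ nats}\qquad(\text{less than }5.81\text{ bits}).$$

**Theorem 1.** *For every network (2) and every constraint (3), we have $\mathcal G\subseteq\mathcal C$, and*

$$r\in\mathcal C\quad\Longrightarrow\quad\big((r_k-\gamma M_k)^+\big)_{k=1}^K\in\mathcal G.\tag{7}$$

*In particular, (7) applies to all codes in the two classes of Lemma 1.*

**Remark 1.** The gap of a link depends only on its own number of receive antennas. Hence $\mathcal C$ and $\mathcal G$ have the same degrees of freedom and the same generalized degrees of freedom, with no genericity assumption on the channels.

**Remark 2.** Under separate encoding, interference that a receiver subtracts perfectly is modeled by $H_{kj}=0$, as in [3]. The theorem thus also covers successive cancellation with a convex decoder in every stage.

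**Remark 3.** The region $\mathcal G$ allows symbol extensions of any length. The theorem reduces the search over codes to a search over covariances, but it gives neither a single-letter formula nor an efficient algorithm.

For arbitrary decoders, define

$$\Delta_k=\min_fD(P_{\xi_k}\,\|\,f),$$

where the minimum is over log-concave probability densities on $\mathbb R^{nM_k}$.

**Theorem 2.** *Consider a code of length $n$ with separate encoding, arbitrary decoders, rates $r_k$, and average error probabilities $\varepsilon_k$. Let $\xi_k$ be the interference plus noise at receiver $k$. There is a feasible Gaussian strategy such that, for all $k$,*

$$(1-\varepsilon_k)\,r_k\le g_k+\gamma M_k+\frac{\Delta_k}{n}+\frac{2+\frac12\log(nM_k)}{n}.\tag{8}$$

A separately encoded scheme that is far outside the Gaussian region must therefore create interference that is far from log-concave.

## 4. Applications

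### 4.1. Minimax Duality for Arbitrary Codebooks

Consider separate encoding. In the uplink, the channel from link $j$ to link $k$ is $H_{jk}^{\mathsf T}$.

Let $\mathcal Q$ now be a set of tuples of per-link transmit covariances, and let $\mathcal R$ be a set of tuples of noise covariances. Assume that both are compact, convex, and down-closed, and that each contains a positive definite tuple. Define

$$\mathcal Q^\sharp=\{\Omega\succeq0:\langle\Omega,Q\rangle\le1\ \ \forall Q\in\mathcal Q\},$$

and define $\mathcal R^\sharp$ likewise. For weights $w_k\ge0$, put

$$C_{\rm D}=\inf_{R\in\mathcal R,\,R\succ0}\ \max_{r\in\mathcal C_{\rm D}(\mathcal Q,R)}\sum_kw_kr_k,\qquad C_{\rm U}=\inf_{\Omega\in\mathcal Q^\sharp,\,\Omega\succ0}\ \max_{r\in\mathcal C_{\rm U}(\mathcal R^\sharp,\Omega)}\sum_kw_kr_k.$$

Here $\mathcal C_{\rm D}$ and $\mathcal C_{\rm U}$ are the downlink and uplink capacity regions under convex decoders, for the indicated constraint and noise.

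**Corollary 1.** *Under these assumptions,*

$$-\gamma\sum_kw_kN_k\ \le\ C_{\rm D}-C_{\rm U}\ \le\ \gamma\sum_kw_kM_k.$$

**Proof.** See Appendix B. ∎

The linear conic constraints of [3] fit this form. Take $C\succ0$ with $\langle C,C\rangle=1$, and let $\operatorname{span}(C)$, $\mathcal Z$, $\mathcal Z^\perp$ be an orthogonal decomposition of the symmetric tuples. Let $\mathcal Q=\{Q:0\preceq Q\preceq C+Z,\ Z\in\mathcal Z\}$. Since $Z=0$ is strictly feasible, semidefinite duality gives, for $\Omega\succeq0$,

$$\max_{Q\in\mathcal Q}\langle\Omega,Q\rangle=\min\{\nu:\Omega\preceq\nu C+Z^\perp,\ Z^\perp\in\mathcal Z^\perp\}.$$

So $\mathcal Q^\sharp$ is given by $0\preceq\Omega\preceq C+Z^\perp$, the uplink noise constraint of [3]. The same calculation applies to $\mathcal R$.

### 4.2. Nonlinear Precoding without Modulo Receivers

By Theorem 1, a nonlinear precoder that serves the receivers of Lemma 1(b) gains at most a constant over linear precoding. Linear precoding itself can lose an unbounded amount against dirty paper coding [17]. That loss therefore cannot be recovered at the transmitter alone.

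For an explicit instance, consider the broadcast channel

$$y_1=x_1+z_1,\qquad y_2=x_1+x_2+z_2,\tag{9}$$

with unit noise variances and antenna powers $a^2$ and $a$, where $a\ge1$.

**Corollary 2.** *The sum capacity of (9) is at least $\frac32\log a$. Every admissible sequence of codes, whatever its precoder, has sum rate at most $\log a+11$.*

**Proof.** See Appendix C. ∎

### 4.3. The Order of the Gap

**Proposition 1.** *There is a $\gamma_0>0$ such that, for every $M$, statement (7) with $\gamma$ replaced by $\gamma_0$ fails for some separately encoded two-link network with $M_1=M_2=M$.*

**Proof.** See Appendix D. ∎

Thus Gaussian codebooks are not exactly optimal, and the gap must be linear in the number of receive antennas.

## 5. Proof of the Theorems

We first show that a convex decoder also works against a log-concave noise of large entropy. We then bound the diffusion matrix of any martingale that is dominated by the effective noise. Finally, we reveal the messages gradually and use the resulting diffusion matrices as transmit covariances.

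### 5.1. A Less Favorable Noise

Let $\xi\in\mathbb R^d$ be the sum of a finitely valued vector and an independent nondegenerate Gaussian vector. Define

$$h_{\rm lc}(\xi)=\inf\Big\{\mathbb EV(\xi):V\text{ convex},\ \int e^{-V}=1\Big\}.$$

**Lemma 2** ([12], Theorem 2.2 and Remark 2.3). *The infimum is attained by a finite, coercive, convex function $V$. A vector $\xi^*$ with density $e^{-V}$ satisfies*

$$\xi^*\le_{\rm cx}\xi,\qquad h(\xi^*)=h_{\rm lc}(\xi).$$

The equality follows from inequality (2) of [12], applied to the perturbations $\pm V$. In this notation, $\Delta_k=h_{\rm lc}(\xi_k)-h(\xi_k)$.

The next lemma is the only place in the converse where convexity of the decoder is used.

**Lemma 3.** *Consider an admissible sequence, fix a link, and drop its index. Fix $\eta\in(0,1)$. Split the noise into independent Gaussian parts $z=z'+z''$ with covariances $(1-\eta)R$ and $\eta R$, and put $\xi'=Hx-s+z'$. For each $n$, let $v\le_{\rm cx}\xi'$ be independent of the messages. Then*

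$$I(m;s+v)\ge(1-o(1))\log|\mathcal M|-o(n).$$

**Proof.** Measure lengths and distances by $|y|=\|(\eta R)^{-1/2}y\|$. Choose $\sigma^2=O(n)$ with $\mathbb E|\xi'|^2\le\sigma^2$. Put

$$p_m(y)=\Pr[y+z''\in\mathcal D(m)],\qquad\mathcal T_m=\{u:p_m(s(m)+u)\ge\tfrac12\}.$$

Each $p_m$ is a convolution of log-concave functions and hence log-concave [18]. So $\mathcal T_m$ is closed and convex. Since the decision regions are disjoint, $\sum_mp_m\le1$.

Let $\varepsilon\to0$ be a positive upper bound on the second probability in (6). Call $m$ *good* if $\Pr[s(m)+\tilde\xi\notin\mathcal D(m)]\le\sqrt\varepsilon$. By Markov's inequality, at least a fraction $1-\sqrt\varepsilon$ of the messages is good. For a fixed good $m$, the same inequality gives $\Pr[\xi'\notin\mathcal T_m]\le2\sqrt\varepsilon$.

Since $\Pr[|\xi'|\le2\sigma]\ge\frac34$, the set $\mathcal T_m$ contains a point of length at most $2\sigma$ for large $n$. The distance to a convex set is a convex function. By the convex order and the Cauchy-Schwarz inequality,

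$$\mathbb E\operatorname{dist}(v,\mathcal T_m)\le\mathbb E\operatorname{dist}(\xi',\mathcal T_m)\le\mathbb E\big[(|\xi'|+2\sigma)1_{\{\xi'\notin\mathcal T_m\}}\big]\le5\sigma\varepsilon^{1/4}.$$

Put $a=\sigma\varepsilon^{1/8}$. Then $\operatorname{dist}(v,\mathcal T_m)\le a$ with probability at least $1-5\varepsilon^{1/8}$.

If $|y-y_0|\le a$, the Cauchy-Schwarz inequality applied to the Gaussian likelihood ratio gives $p_m(y_0)^2\le p_m(y)\,e^{a^2}$. Hence the list

$$\{m':p_{m'}(s+v)\ge\tfrac14e^{-a^2}\}$$

contains the true message with probability $1-o(1)$. It has at most $4e^{a^2}$ elements, and $a^2=o(n)$. Fano's inequality for lists completes the proof. ∎

For an origin-symmetric convex body $\mathcal B$, let $\|\cdot\|_{\mathcal B}$ be the norm with unit ball $\mathcal B$.

**Lemma 4.** *For $\xi$ as in Lemma 2, there is an origin-symmetric convex body $\mathcal B$ such that*

$$\log\operatorname{vol}\mathcal B\le h_{\rm lc}(\xi)+d\log12$$

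*and $\mathbb E\|\xi-v\|_{\mathcal B}\le1$ whenever $v\le_{\rm cx}\xi$.*

**Proof.** Let $y_0$ minimize $V$. Put $U=V-V(y_0)$ and $u=\mathbb EU(\xi)>0$. The set

$$\mathcal L=\{U\le u\}=\{V\le h_{\rm lc}(\xi)\}$$

is a convex body. Since $\int e^{-V}=1$, its volume is at most $e^{h_{\rm lc}(\xi)}$. Take $\mathcal B=3(\mathcal L-\mathcal L)$. The volume bound follows from the Rogers-Shephard inequality $\operatorname{vol}(\mathcal L-\mathcal L)\le4^d\operatorname{vol}\mathcal L$ [19].

For any $y,y'$, let $\lambda=1+(U(y)+U(y'))/u$. By convexity, $y_0+(y-y_0)/\lambda$ and $y_0+(y'-y_0)/\lambda$ lie in $\mathcal L$. Therefore $\|y-y'\|_{\mathcal B}\le\lambda/3$. Insert $y=\xi$ and $y'=v$, and use $\mathbb EU(v)\le\mathbb EU(\xi)=u$. ∎

### 5.2. A Determinant Bound for Martingales

Combining Itô's formula with a Monge-Ampère equation is an idea of Krylov [20]. We need a version whose loss is linear in the dimension.

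**Lemma 5.** *Let $\ell_t$, $0\le t\le1$, be a continuous square-integrable martingale in $\mathbb R^d$ with $\ell_0=0$ and quadratic covariation $\Gamma_t\,dt$, where $\Gamma_t\succeq\delta I$ for some $\delta>0$. If $\mathbb E\|\ell_1\|_{\mathcal B}\le1$, then*

$$\frac12\int_0^1\mathbb E\log\det(2\pi e\,\Gamma_t)\,dt\le\log\operatorname{vol}\mathcal B+d\log2+1+\tfrac12\log d.$$

**Proof.** Let $\kappa=d^d/d!$ and $\mathcal P=\frac d2\mathcal B^\circ$, where $\mathcal B^\circ$ is the polar body. Kuperberg's inequality [15, Corollary 1.6] states that $\operatorname{vol}\mathcal B\operatorname{vol}\mathcal B^\circ\ge\pi^d/d!$. Thus

$$\operatorname{vol}\mathcal P\ge\kappa\,(\pi/2)^d/\operatorname{vol}\mathcal B.$$

The function $\rho(y)=\kappa e^{-d\|y\|_{\mathcal B}}/\operatorname{vol}\mathcal B$ is a positive probability density. By the theorems of Brenier and McCann [21,22], there is a convex function $F$ on $\mathbb R^d$ whose gradient transports $\rho$ to the uniform distribution on $\mathcal P$. Its pointwise Hessian satisfies $\det\nabla^2F=\rho\operatorname{vol}\mathcal P$ almost everywhere. Consequently,

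$$\log\det\nabla^2F(y)\ge c_0-d\|y\|_{\mathcal B},\qquad c_0=2\log\kappa+d\log\tfrac\pi2-2\log\operatorname{vol}\mathcal B.$$

Since $\nabla F\in\mathcal P$ almost everywhere, $F$ is $\frac d2$-Lipschitz with respect to $\|\cdot\|_{\mathcal B}$.

Let $F_\epsilon=F*\varphi$, where $\varphi$ is a smooth probability density supported in $\epsilon\mathcal B$. Then $F_\epsilon$ is smooth and has the same Lipschitz bound. The singular part of the distributional Hessian of $F$ is positive semidefinite, so $\nabla^2F_\epsilon\succeq\varphi*\nabla^2F$. Concavity of $\log\det$ now gives, for every $y$,

$$\log\det\nabla^2F_\epsilon(y)\ge c_0-d(\|y\|_{\mathcal B}+\epsilon).\tag{10}$$

By Itô's formula and the Lipschitz bound,

$$\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2F_\epsilon(\ell_t)\Gamma_t\big)\,dt=2\big(\mathbb EF_\epsilon(\ell_1)-F_\epsilon(0)\big)\le d.\tag{11}$$

For positive definite $X$ and $Y$, we have $\log\det X+\log\det Y\le\operatorname{tr}(XY)-d$. Also $\mathbb E\|\ell_t\|_{\mathcal B}\le1$ by Jensen's inequality. Combining these facts with (10) and (11), and letting $\epsilon\to0$, we obtain

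$$\int_0^1\mathbb E\log\det\Gamma_t\,dt\le d-c_0.$$

Stirling's bound gives $\log\kappa\ge d-1-\frac12\log d$, so

$$d-c_0\le2\log\operatorname{vol}\mathcal B-d\log\tfrac{\pi e}2+2+\log d.$$

Add $d\log(2\pi e)$ and divide by two. ∎

### 5.3. From a Code to a Gaussian Strategy

We use a regularized form of stochastic localization [13,14].

**Lemma 6.** *Let $u\in\mathbb R^d$ be a function of a random variable $\omega$, with $\mathbb Ee^{c\|u\|^2}<\infty$ for some $c>0$, and let $\delta>0$. There is an observation filtration $\mathcal O_t$, constructed from $u$ and an independent Brownian motion, with $\mathcal O_0$ trivial and with the following properties. Put*

$$A_t=\operatorname{Cov}(u\mid\mathcal O_t),\qquad L_t=(A_t+\delta I)^{-1/2}.$$

*(a) $I(\omega;\mathcal O_t)\le td/2$.*

*(b) There is an $\mathcal O_t$-Brownian motion $\beta$ such that, for $f=u$ and for every bounded function $f$ of $\omega$,*

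$$d\,\mathbb E[f\mid\mathcal O_t]=\operatorname{Cov}(f,u\mid\mathcal O_t)\,L_t\,d\beta_t.$$

**Proof.** Let $A(\theta,\Theta)$ be the covariance of the law of $u$ after reweighting by $\exp(\theta^{\mathsf T}u-\frac12u^{\mathsf T}\Theta u)$. The matrix $L=(A+\delta I)^{-1/2}$ is a bounded smooth function of $\theta$ and $\Theta\succeq0$. With a Brownian motion $W$ independent of $\omega$, the system

$$dO=Lu\,dt+dW,\qquad d\theta=L\,dO,\qquad d\Theta=L^2\,dt,$$

started at zero, therefore has a unique strong solution. Let $\mathcal O_t$ be the filtration of $O$. By Girsanov's theorem and Bayes' rule, the posterior of $u$ is the reweighted law with parameters $(\theta_t,\Theta_t)$. So $A(\theta_t,\Theta_t)=A_t$.

Part (b) is the filtering equation, with $\beta$ the innovation process [23, Chapter 8]. The mutual information formula for a Gaussian channel with feedback [24] gives

$$I(\omega;\mathcal O_t)=\frac12\int_0^t\mathbb E\operatorname{tr}(L_\tau A_\tau L_\tau)\,d\tau\le\frac{td}2.\qquad∎$$

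The next lemma contains the main construction. It involves no decoder.

**Lemma 7.** *Fix an encoder of length $n$, nominal points for all links, and $\delta>0$. There is a Gaussian strategy with $\mathbb E\sum_jQ_j\preceq\operatorname{Cov}(x)$ and the following property. For every link $k$, every noise covariance $R_k\succeq\delta I$, and every $v\le_{\rm cx}\xi_k$ that has finite differential entropy and is independent of the messages,*

$$I(m_k;s_k+v)\le ng_k+\gamma d+h_{\rm lc}(\xi_k)-h(v)+1+\tfrac12\log d,\qquad d=nM_k.\tag{12}$$

**Proof.** *Step 1: the strategy.* Apply Lemma 6 independently to each message, with $\omega=m_j$ and $u=s_j$. Denote the resulting processes by $A_j,L_j,\beta_j$ and their joint filtration by $\mathcal F_t$. We suppress the time argument of matrices.

Given $\mathcal F_t$, the messages remain independent, so their joint posterior is a product. The $\beta_j$ are independent. Lemma 6(b) and Itô's product rule thus give, for every function $f$ of the messages,

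$$d\,\mathbb E[f\mid\mathcal F_t]=\sum_j\operatorname{Cov}(f,s_j\mid\mathcal F_t)\,L_j\,d\beta_j.\tag{13}$$

Define

$$J_j=\operatorname{Cov}(x,s_j\mid\mathcal F_t)\,L_j,\qquad Q_j=J_jJ_j^{\mathsf T}.\tag{14}$$

The strategy is the tuple $(Q_j)$ at an independent time that is uniform on $[0,1]$.

An antenna outside $\mathcal A_j$ sends a function of the other messages, which are conditionally independent of $s_j$. Its rows of $J_j$ therefore vanish, and $Q_j$ has the required support. By (13) and the Itô isometry,

$$\int_0^1\mathbb E\sum_jQ_j\,dt=\operatorname{Cov}\big(\mathbb E[x\mid\mathcal F_1]\big)\preceq\operatorname{Cov}(x).$$

*Step 2: the cost of the observations.* Fix $k$, $R_k$, and $v$. The convex order gives $\mathbb Ee^{c\|v\|^2}\le\mathbb Ee^{c\|\xi_k\|^2}<\infty$ for small $c>0$. Apply Lemma 6 to $v$, independently of Step 1, to obtain $\mathcal H_t,A_v,L_v,\beta_v$.

Given $(\mathcal F_t,\mathcal H_t)$, the vector $s_k+v$ has covariance $A_k+A_v$. The Gaussian entropy bound and Lemma 6(a) yield

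$$\begin{aligned}I(m_k;s_k+v)&\le I(m_k;\mathcal F_t)+h(s_k+v\mid\mathcal F_t,\mathcal H_t)-h(v\mid\mathcal H_t)\\&\le td+\tfrac12\mathbb E\log\det\big(2\pi e(A_k+A_v)\big)-h(v).\end{aligned}\tag{15}$$

Only the observation of $m_k$ contributes to $I(m_k;\mathcal F_t)$, so this cost does not depend on $K$.

*Step 3: one martingale for all interferers.* Realize the noise as $z_k=R_k^{1/2}\beta_0(1)$ with a further independent Brownian motion $\beta_0$. In the joint filtration, define the martingale

$$\ell_t=\mathbb E[H_kx-s_k\mid\mathcal F_t]+R_k^{1/2}\beta_0(t)-\mathbb E[v\mid\mathcal H_t].$$

The convex order implies $\mathbb Ev=\mathbb E\xi_k$, so $\ell_0=0$. Moreover, $\ell_1$ is a conditional expectation of $\xi_k-v$. The body of Lemma 4 therefore satisfies $\mathbb E\|\ell_1\|_{\mathcal B}\le1$.

By (13), the coefficient of $d\beta_j$ in $d\ell$ is $H_kJ_j$ for $j\ne k$. For $j=k$ it is

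$$T=H_kJ_k-A_kL_k.$$

With $S_k$ as in (4), the diffusion matrix of $\ell$ is

$$\Gamma=S_k+TT^{\mathsf T}+A_vL_v^2A_v\succeq S_k\succeq\delta I.\tag{16}$$

Lemmas 4 and 5 give

$$\frac12\int_0^1\mathbb E\log\det(2\pi e\,\Gamma)\,dt\le h_{\rm lc}(\xi_k)+d\log24+1+\tfrac12\log d.\tag{17}$$

*Step 4: comparison of determinants.* Every $A\succeq0$ satisfies $A\preceq A(A+\delta I)^{-1}A+\delta I$. Since $A_kL_k=H_kJ_k-T$, it follows that

$$A_k+A_v\preceq2H_kQ_kH_k^{\mathsf T}+2TT^{\mathsf T}+A_vL_v^2A_v+2\delta I\preceq2\big(H_kQ_kH_k^{\mathsf T}+\Gamma\big).$$

Together with $\Gamma\succeq S_k$, this implies

$$\log\det(A_k+A_v)\le d\log2+\log\det\Gamma+\log\det\big(I+S_k^{-1}H_kQ_kH_k^{\mathsf T}\big).$$

Insert this into (15), integrate over $t\in[0,1]$, and apply (17). The coefficient of $d$ is $\frac12+\frac12\log2+\log24=\gamma$, which proves (12). ∎

### 5.4. Proof of Theorem 1

The inclusion $\mathcal G\subseteq\mathcal C$ is the usual random coding argument, given in Appendix A.

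For the converse, take an admissible sequence that achieves $r$. Fix $\eta\in(0,1)$ and $\delta>0$ with $\delta I\preceq(1-\eta)R_k$ for all $k$. For each $n$, take the strategy of Lemma 7. It is feasible because $\mathcal Q$ is down-closed.

Apply (12) with the noise covariances $(1-\eta)R_k$, whose effective noises are the $\xi_k'$ of Lemma 3. For link $k$, choose $v$ distributed as $(\xi_k')^*$ from Lemma 2. Then $h_{\rm lc}(\xi_k')-h(v)=0$, and Lemma 3 bounds the left side of (12) from below. We obtain

$$r_k\le g_k'+\gamma M_k+o(1),$$

where $g_k'$ is the rate (4) under the reduced noise.

The reduced interference plus noise covariance is at least $(1-\eta)S_k$. Hence

$$g_k'\le g_k-\tfrac12M_k\log(1-\eta).$$

Let $n\to\infty$ and then $\eta\to0$. Since $\mathcal G$ is closed, (7) follows for these $r$ and for their closure $\mathcal C$. ∎

### 5.5. Proof of Theorem 2

Take $s_k=H_{kk}x_k$ and the strategy of Lemma 7, with $\delta I\preceq R_k$ for all $k$. Choose $v=\tilde\xi_k$. Under separate encoding, $(m_k,s_k+v)$ has the same law as $(m_k,y_k)$, and $h_{\rm lc}(\xi_k)-h(v)=\Delta_k$. Now (8) follows from (12) and Fano's inequality $(1-\varepsilon_k)nr_k\le I(m_k;y_k)+\log2$. ∎

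## 6. Conclusions and Future Work

For separately encoded MIMO interference networks, the Gaussian log-determinant region, with time sharing and symbol extensions, is the capacity region under convex decoders to within a constant per receive antenna. This gives the utility of [3] a converse and carries minimax duality over to arbitrary codebooks, again within a constant. The converse also covers nonlinear joint precoding for the receivers of Lemma 1(b).

Two questions remain open. First, the constant $\gamma$ is not optimized, and the bound says nothing about links with rates below $\gamma M_k$. Second, for joint encoding we use the second condition in (6). We do not know whether it can be dropped for nearest-neighbor decoders whose cells are not translates of each other.

## Appendix A. Achievability of the Gaussian Region

The rates and the averaged covariances of a strategy are the expectation of a finite-dimensional random vector. They are therefore attained by a finite mixture. Round its weights down to rational numbers and fill the remaining time with silence. This gives a feasible deterministic block-diagonal strategy with an arbitrarily small rate loss.

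Scale its covariances by $1-\epsilon$, draw independent Gaussian codebooks over many repetitions of the block, and send $x=\sum_jx_j(m_j)$. Averaged over the other codebooks, link $k$ sees independent Gaussian noise of covariance $S_k$. Nearest-neighbor decoding in the metric $S_k^{-1}$ thus achieves all rates below (4).

By the law of large numbers, $\overline{\mathbb E[xx^{\mathsf T}]}$ converges in probability over the codebooks to $(1-\epsilon)\sum_j\overline{Q_j}$. Its range lies in that of the limit, so (3) holds with probability tending to one.

Take $s_k=H_kx_k(m_k)$. Its power is $O(n)$ with probability tending to one, and $\xi_k$ is independent of $m_k$. Some realization of the codebooks therefore gives an admissible sequence. Finally, let $\epsilon\to0$.

## Appendix B. Proof of Corollary 1

Define $G_{\rm D}$ and $G_{\rm U}$ like $C_{\rm D}$ and $C_{\rm U}$, with the Gaussian regions. By Theorem 1,

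$$0\le C_{\rm D}-G_{\rm D}\le\gamma\sum_kw_kM_k,\qquad0\le C_{\rm U}-G_{\rm U}\le\gamma\sum_kw_kN_k.$$

It remains to show $G_{\rm D}=G_{\rm U}$. We use the common upper bound from [3, Section 5.4]. Its tightness here comes from time sharing, as in [25].

For $R,\Omega\succ0$, let $\sigma(R,\Omega)$ be the supremum of the weighted downlink rate over Gaussian strategies whose tuple $P$ of averaged covariances satisfies $\langle\Omega,P\rangle\le1$. By Appendix A, deterministic strategies suffice.

Theorem 2 of [2] states that a network and its reverse have the same log-determinant rate region under white noise and equal sum power. Apply it to the symbol extensions of the channels $R_k^{-1/2}H_{kj}\Omega_j^{-1/2}$. It shows that $\sigma(R,\Omega)$ is also the uplink value for noise $\Omega$ and the constraint $\langle R,\cdot\rangle\le1$. That theorem allows complex covariances, but over a real channel these are real covariances on twice as many channel uses.

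We claim that, for fixed $R$,

$$\max_{r\in\mathcal G_{\rm D}(\mathcal Q,R)}\sum_kw_kr_k=\inf_{\Omega\in\mathcal Q^\sharp,\,\Omega\succ0}\sigma(R,\Omega).\tag{B1}$$

The inequality $\le$ is immediate. For the reverse, fix $c$ below the right side. Let $\mathcal S$ be the set of tuples $P$ belonging to strategies with weighted rate at least $c$. This set is convex by time sharing.

We have $\inf_{P\in\mathcal S}\langle\Omega,P\rangle\le1$ for all positive definite $\Omega\in\mathcal Q^\sharp$. This extends to singular $\Omega$, because $(1-\epsilon)\Omega\preceq(1-\epsilon)\Omega+\epsilon\Omega_0$ for a positive definite $\Omega_0\in\mathcal Q^\sharp$. Since $\mathcal Q^\sharp$ is compact and convex, the minimax theorem gives

$$\inf_{P\in\mathcal S}\ \max_{\Omega\in\mathcal Q^\sharp}\langle\Omega,P\rangle\le1.$$

Separation from the closed convex set $\{Q-X:Q\in\mathcal Q,\ X\succeq0\}$ shows that $\mathcal Q^{\sharp\sharp}=\mathcal Q$. So $\mathcal S$ meets $(1+\epsilon)\mathcal Q$ for every $\epsilon>0$. Dividing all covariances by $1+\epsilon$ costs link $k$ at most $\frac12M_k\log(1+\epsilon)$. This proves (B1).

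Thus $G_{\rm D}=\inf_{R,\Omega}\sigma(R,\Omega)$. The same argument in the uplink, with $\mathcal R^{\sharp\sharp}=\mathcal R$, gives this value for $G_{\rm U}$.

## Appendix C. Proof of Corollary 2

Send message 1 from antenna 1, and send message 2 from antenna 2 with dirty paper coding [26]. The sum rate is $\frac12\log(1+a^2)+\frac12\log(1+a)\ge\frac32\log a$.

Now consider any feasible Gaussian strategy. Let $P_j$ and $P_j'$ be the covariances of the signal of link $j$ at receivers 1 and 2, and let $T_j$ be its covariance on antenna 2. Put

$$\lambda(P)=\frac1{2n}\mathbb E\log\det(I+P).$$

This function is monotone and subadditive, and $\lambda(cP)\le\lambda(P)+\frac12\log c$ for $c\ge1$. The inequality $(1+t/a)^2\le(1+t)(1+t/a^2)$ for $t\ge0$ gives $\lambda(P)\ge2\lambda(P/a)-\lambda(P/a^2)$. Therefore

$$\begin{aligned}g_1&=\lambda(P_1+P_2)-\lambda(P_2)\le\tfrac12\log a+\lambda(P_1/a)-\lambda(P_2/a)+\lambda(P_2/a^2),\\g_2&=\lambda(P_1'+P_2')-\lambda(P_1')\le\tfrac12\log a+\lambda(P_2'/a)-\lambda(P_1'/a)+\lambda(P_1'/a^2).\end{aligned}$$

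By Jensen's inequality and the power constraints,

$$\lambda(T_j/a)\le\tfrac12\log2,\qquad\lambda(P_2/a^2)\le\tfrac12\log2,\qquad\lambda(P_1'/a^2)\le\tfrac12\log5.$$

Moreover, $P_1\preceq2P_1'+2T_1$ and $P_2'\preceq2P_2+2T_2$. Hence both $\lambda(P_1/a)-\lambda(P_1'/a)$ and $\lambda(P_2'/a)-\lambda(P_2/a)$ are at most $\log2$. Adding the two bounds gives

$$g_1+g_2\le\log a+\tfrac12\log160.$$

The claim follows from Theorem 1, since $\frac12\log160+2\gamma<11$.

## Appendix D. Proof of Proposition 1

Let $b=6$ and consider

$$y_1=x_1+z_1,\qquad y_2=x_2+\frac b{\sqrt\rho}\,x_1+z_2,$$

with unit noise variances and powers $\rho$ and $2b^2$. Use random antipodal codebooks and nearest-neighbor decoding.

Link 1 achieves the binary-input capacity, which is $r_1=\frac12\log(1+\rho)-o(\rho^2)$ as $\rho\to0$ [27].

At receiver 2, every interference sample has magnitude $b$. A competing codeword that differs in $i$ positions is therefore preferred with probability at most $q^i$, where $q=\exp(-(\sqrt2-1)^2b^2/2)$. The union bound shows that link 2 achieves

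$$r_2=\log2-\log(1+q)>0.64.$$

Now take any feasible Gaussian strategy with $g_1\ge r_1-\rho^3$. Let $\mu$ be a uniformly chosen eigenvalue of the $n\times n$ covariance of link 1. Then $\mathbb E\mu\le\rho$, and

$$\mathbb E\Big[\log(1+\rho)+\frac{\mu-\rho}{1+\rho}-\log(1+\mu)\Big]=o(\rho^2)$$

uniformly over these strategies. The integrand is nonnegative, and it is at least $(\rho-\mu)^2/(2(1+\rho)^2)$ for $\mu\le\rho$. So $(1-\mu/\rho)^+\to0$ in mean square, and

$$g_2\le\tfrac12\log(1+3b^2)-\tfrac12\mathbb E\log(1+b^2\mu/\rho)\le\tfrac12\log3+o(1).$$

Since $\frac12\log3<0.55$, we have $r\in\mathcal C\setminus\mathcal G$ for small $\rho$. As $\mathcal G$ is closed, there is a $\gamma_0>0$ with $((r_k-\gamma_0)^+)_k\notin\mathcal G$.

Finally, group $M$ channel uses into one use of an $M$-antenna network with the same power per antenna on average. The codes above achieve $Mr$, and the Gaussian region becomes $M\mathcal G$. This proves the proposition.

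## References

1. Yu, W. Uplink-downlink duality via minimax duality. *IEEE Trans. Inf. Theory* **2006**, *52*, 361–374.
2. Liu, A.; Liu, Y.; Xiang, H.; Luo, W. Duality, polite water-filling, and optimization for MIMO B-MAC interference networks and iTree networks. **2010**, arXiv:1004.2484.
3. Dotzler, A.; Riemensberger, M.; Utschick, W. Minimax duality for MIMO interference networks. *Information* **2016**, *7*, 19.
4. Geng, C.; Naderializadeh, N.; Avestimehr, A.S.; Jafar, S.A. On the optimality of treating interference as noise. *IEEE Trans. Inf. Theory* **2015**, *61*, 1753–1767.
5. Dytso, A.; Tuninetti, D.; Devroye, N. Interference as noise: Friend or foe? **2015**, arXiv:1506.02597.
6. Lapidoth, A. Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Trans. Inf. Theory* **1996**, *42*, 1520–1529.
7. Scarlett, J.; Tan, V.Y.F.; Durisi, G. The dispersion of nearest-neighbor decoding for additive non-Gaussian channels. **2015**, arXiv:1512.06618.
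8. Baccelli, F.; El Gamal, A.; Tse, D. Interference networks with point-to-point codes. **2011**, arXiv:1102.2868.
9. Bandemer, B.; El Gamal, A.; Kim, Y.-H. Optimal achievable rates for interference networks with random codes. **2012**, arXiv:1210.4596.
10. Scarlett, J.; Guillén i Fàbregas, A.; Somekh-Baruch, A.; Martinez, A. Information-theoretic foundations of mismatched decoding. **2020**, arXiv:2003.11694.
11. Liu, Y.; Shao, M.; Ma, W.-K.; Li, Q. Symbol-level precoding through the lens of zero forcing and vector perturbation. **2021**, arXiv:2103.16283.
12. Dümbgen, L.; Samworth, R.; Schuhmacher, D. Approximation by log-concave distributions, with applications to regression. *Ann. Stat.* **2011**, *39*, 702–730.
13. Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **2013**, *23*, 532–569.
14. El Alaoui, A.; Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* **2022**, *68*, 7423–7426.
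15. Kuperberg, G. From the Mahler conjecture to Gauss linking integrals. *Geom. Funct. Anal.* **2008**, *18*, 870–892.
16. Bobkov, S.; Madiman, M. Reverse Brunn-Minkowski and reverse entropy power inequalities for convex measures. *J. Funct. Anal.* **2012**, *262*, 3309–3339.
17. Li, Z.; Yang, S.; Shamai, S. On linearly precoded rate splitting for Gaussian MIMO broadcast channels. **2018**, arXiv:1808.01810.
18. Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **1973**, *34*, 335–343.
19. Rogers, C.A.; Shephard, G.C. The difference body of a convex body. *Arch. Math.* **1957**, *8*, 220–233.
20. Krylov, N.V. *Controlled Diffusion Processes*; Springer: New York, NY, USA, 1980.
21. Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Commun. Pure Appl. Math.* **1991**, *44*, 375–417.
22. McCann, R.J. A convexity principle for interacting gases. *Adv. Math.* **1997**, *128*, 153–179.
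23. Liptser, R.S.; Shiryaev, A.N. *Statistics of Random Processes I*, 2nd ed.; Springer: Berlin, Germany, 2001.
24. Kadota, T.T.; Zakai, M.; Ziv, J. Mutual information of the white Gaussian channel with and without feedback. *IEEE Trans. Inf. Theory* **1971**, *17*, 368–371.
25. Yu, W.; Lui, R. Dual methods for nonconvex spectrum optimization of multicarrier systems. *IEEE Trans. Commun.* **2006**, *54*, 1310–1322.
26. Costa, M. Writing on dirty paper. *IEEE Trans. Inf. Theory* **1983**, *29*, 439–441.
27. Guo, D.; Shamai, S.; Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* **2005**, *51*, 1261–1282.
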